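# Sharp cut distance continuity of message passing networks with tame messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing neural networks (MPNNs) are known to be Lipschitz continuous in the graphon-signal cut distance when their message functions are finite sums of simple tensors. Many common message functions are not of this form, and we ask how continuous the resulting networks are. We answer this for tame message functions, a class containing every formula built from arithmetic, maxima, roots, exponentials and logarithms. Any MPNN with tame Lipschitz messages on $d$-dimensional features has modulus of continuity $O(\epsilon)$ if $d\le2$, $O(\epsilon\log(1/\epsilon))$ if $d=3$, and $O(\epsilon^{4/(d+1)})$ if $d\ge4$, at every depth. All three rates are attained. The loss comes from the curvature of the set where the message function is not smooth. ReLU multilayer perceptron messages give Lipschitz networks in every dimension, while radial cutoffs, ReLU attention, and even perceptrons with the smoother ELU activation do not. The upper bound rests on a new regularity lemma, which approximates a tame function by few simple tensors under any distribution of features.

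## 1 Introduction

Large graphs are often replaced by simpler ones before a graph neural network is applied to them. Such a replacement typically comes with a guarantee in cut norm or in operator norm. To turn it into a guarantee on the output, one needs the modulus of continuity of the network.

Levie [15] introduced the graphon-signal cut distance and proved that MPNNs with normalized sum aggregation are Lipschitz continuous in it. In that theorem, and in its extension to multidimensional signals [22], the message sent from a node with feature $b$ to a node with feature $a$ is a finite sum of simple tensors,

$$\Phi(a,b)=\sum_{k=1}^K\xi^k_{\rm r}(a)\,\xi^k_{\rm t}(b).\tag{1}$$

In general, this form excludes a multilayer perceptron (MLP) applied to the pair $(a,b)$, a function of the distance $|a-b|$, and an attention score such as $\mathrm{ReLU}(\langle a,b\rangle)$. In this paper we ask whether the Lipschitz theorem holds for such messages, and what replaces it when it fails. Informally, we prove the following.

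> **(I)** An MPNN whose Lipschitz message functions are given by finite formulas in $d$-dimensional features is Lipschitz in cut distance for $d\le2$, loses a logarithm for $d=3$, and is Hölder with exponent $4/(d+1)$ for $d\ge4$.
>
> **(II)** These rates are attained when a message function has a fully curved kink. Flat kinks cause no loss in any dimension.

Statement (I) is formalized with o-minimal geometry. The main step shows that a tame Lipschitz function is within $O(K^{-2/d})$ in $L^1$ of a sum of $K$ simple tensors, however the features are distributed. Lipschitz continuity alone gives $O(K^{-1/d})$. Statement (II) is proved with Fourier analysis. Together, they give the exact moduli of several standard layers (Table 1).

**The problem with simple tensors.** The form (1) is motivated in [15, 22] by its density among general message functions. Density does not control the Lipschitz constants of the approximating networks, and our lower bounds show that these constants can be forced to diverge. To our knowledge, sharp moduli for the message functions above have not been studied. The continuity theorems of [8, 21, 2] concern other metrics. For graphon particle systems, which have the same interaction term, [5] proves cut norm continuity for Lipschitz interactions without a rate, and [6] obtains the exponent $1/2$ for oscillators on the circle.

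**Related ideas.** The link between the cut norm and Grothendieck's inequality is classical [1, 20], and [18] uses it for interactions with integrable Fourier transform. Bounding singular values by piecewise polynomial approximation goes back to Birman and Solomyak [7]. Packing lemmas give regularity partitions for graphs of bounded VC dimension [10]. For the particular kernel $\mathrm{ReLU}(\langle a,b\rangle)$, the gain over the Lipschitz rate that we find for all tame kernels appears in Matoušek's approximation of zonoids [16], and in the spectrum of this kernel on the sphere [4]. Our curvature is the rank of the rotational curvature form [24]. Parcet, de la Salle and Tablate [19] showed that the vanishing of this form characterizes, locally, the idempotent Schur multipliers that are bounded on Schatten classes. For radial cutoffs, our critical dimension corresponds to the classical Bochner–Riesz critical index.

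## 2 Background

We fix $r\ge1$ and write $Q_d=[-r,r]^d$, $t_+=\max\{t,0\}$, and $|\cdot|$ for the Euclidean norm. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $r$, on the dimensions, and on the message function or network at hand. They never depend on graphons, signals, measures, or the parameters $\epsilon,\delta\in(0,1]$.

### 2.1 Graphon-signals

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. A *graphon-signal* is a pair $(W,f)$, where $f:[0,1]\to Q_d$ is measurable. Graphs with node features are identified with step graphon-signals. The *cut norm* and *cut distance* are

$$\|U\|_\square=\sup_{S,S'\subset[0,1]}\Big|\int_{S\times S'}U\Big|,\qquad \delta_\square\big((W,f),(V,g)\big)=\inf_\phi\Big(\|W-V^\phi\|_\square+\|f-g^\phi\|_1\Big),$$

where $\phi$ runs over measure preserving bijections between co-null subsets of $[0,1]$. The papers [15, 22] use a signal cut norm, which is equivalent to $\|\cdot\|_1$ up to a factor depending on $d$.

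### 2.2 Message passing neural networks

For a message function $\Phi$, set $\Phi_f(x,y)=\Phi(f(x),f(y))$ and

$$\mathrm{Agg}(W,\Phi_f)(x)=\int_0^1W(x,y)\,\Phi_f(x,y)\,dy.$$

An MPNN $\Theta$ with $T$ layers consists of locally Lipschitz message functions $\Phi^t$ and update functions $\eta^t$. It computes

$$f^0=f,\qquad f^t=\eta^t\big(f^{t-1},\mathrm{Agg}(W,\Phi^t_{f^{t-1}})\big),\qquad \Theta(W,f)=\int_0^1f^T(x)\,dx.$$

By induction, each $f^t$ takes values in a cube that does not depend on the input. We always restrict $\Phi^{t+1}$ to pairs of points of this cube.

### 2.3 Tame functions

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$, called *definable* sets, with the following properties [9]. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. The fibers of a definable set form a *definable family*.

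We call a function *tame* if its graph is definable in some o-minimal structure. By [23], every function built by finitely many arithmetic operations, maxima, case distinctions, roots, and applications of $\exp$, $\log$ and $\mathrm{erf}$ is tame. This covers ReLU, ELU, GELU, sigmoid, softmax, Euclidean norms and layer normalization.

For an integer $s\ge1$, a function has *order $s$* if it is $C^{s-1}$ and its derivatives of order $s-1$ are Lipschitz. Thus, order $1$ means Lipschitz, and ELU networks have order $2$.

## 3 Cut norm analysis of message functions

In this section we study a single layer. The proofs are deferred to the appendices.

### 3.1 The cut modulus

**Definition 3.1.** The *cut modulus* of a continuous message function $\Phi$ on $Q_d\times Q_d$ is

$$\omega_\Phi(\epsilon)=\sup\big\|\mathrm{Agg}(W,\Phi_f)-\mathrm{Agg}(V,\Phi_f)\big\|_1,$$

where the supremum is over all signals $f$ and all graphons with $\|W-V\|_\square\le\epsilon$.

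The modulus of a vector valued message is at most the sum of the moduli of its coordinates, so we take $\Phi$ scalar. The following elementary baseline shows what Lipschitz continuity alone gives.

**Proposition 3.2.** *Let $d\ge3$. The supremum of $\omega_\Phi(\epsilon)$ over all $1$-Lipschitz $\Phi$ with $|\Phi|\le1$ is $\asymp\epsilon^{2/d}$.*

### 3.2 A regularity lemma for tame message functions

The *rank* of a function of two variables is the least number of simple tensors that sum to it.

**Theorem 3.3 (Regularity lemma for tame functions).** *Let $d\ge2$, and let $\Phi:Q_{d'}\times Q_d\to\mathbb R$ be tame of order $s$. There is a constant $C$ such that for all finitely supported probability measures $\mu$ on $Q_{d'}$ and $\nu$ on $Q_d$, and every $\delta\in(0,1]$, some function $\Psi$ on $\operatorname{supp}\mu\times\operatorname{supp}\nu$ satisfies*

$$\operatorname{rank}\Psi\le C\delta^{-d},\qquad\|\Phi-\Psi\|_{L^\infty(\mu\times\nu)}\le C\delta^s,\qquad\|\Phi-\Psi\|_{L^1(\mu\times\nu)}\le C\delta^{s+1}.$$

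The point is the extra factor $\delta$ in the last bound. For uniformly distributed features it is expected, since a kink meets only a $\delta$ fraction of the cells of a grid. In the theorem, however, the features may concentrate arbitrarily close to the singularities of $\Phi$, where its higher derivatives may be unbounded.

**Corollary 3.4.** *In the same setting, for all Borel probability measures $\mu,\nu$, the singular values of the integral operator $L^2(\nu)\to L^2(\mu)$ with kernel $\Phi$ satisfy $\sigma_n\lesssim n^{-\frac12-\frac{2s+1}{2d}}$.*

### 3.3 The cut modulus of tame message functions

For $0<\epsilon\le1$, define

$$\tau_{d,s}(\epsilon)=\begin{cases}\epsilon,&d<2s+1,\\ \epsilon\log(e/\epsilon),&d=2s+1,\\ \epsilon^{\frac{2s+2}{d+1}},&d>2s+1.\end{cases}$$

Set $\tau_{d,s}(\epsilon)=\epsilon$ for $\epsilon=0$ and $\epsilon>1$. This function is continuous and increasing, and $\tau_{d,s}(\epsilon)\ge\epsilon$.

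**Theorem 3.5 (Upper bound).** *If $\Phi:Q_d\times Q_d\to\mathbb R$ is tame of order $s$, then $\omega_\Phi(\epsilon)\lesssim\tau_{d,s}(\epsilon)$.*

Tameness cannot be dropped. For $d\ge3$, Proposition 3.2 shows that the seminorms $\Phi\mapsto\omega_\Phi(\epsilon)/\tau_{d,1}(\epsilon)$ are not uniformly bounded on the Lipschitz unit ball. By the Banach–Steinhaus theorem, they are unbounded at a single Lipschitz $\Phi$.

### 3.4 Flat and curved kinks

We next study which singularities cause a loss.

**Theorem 3.6 (Flat kinks).** *Let $\Phi$ be continuous on $\mathbb R^{2d}$. Suppose that $\mathbb R^{2d}$ is divided into finitely many convex polyhedra, on each of which $\Phi$ agrees with a function in $C^\infty(\mathbb R^{2d})$. Then $\omega_\Phi(\epsilon)\lesssim\epsilon$.*

This applies to every ReLU MLP, every MLP with smooth activations, and every smooth function of a ReLU MLP.

**Definition 3.7.** We say that $\Phi$ has a *kink of order $s$* at an interior point $(a_0,b_0)$ if, near this point,

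$$\Phi=F+H\cdot(P_+)^s,$$

where $F,H,P$ are $C^\infty$, and at $(a_0,b_0)$ we have $P=0$, $H\ne0$, $\nabla_aP\ne0$ and $\nabla_bP\ne0$. The *curvature rank* $\kappa\in\{0,\dots,d-1\}$ of the kink is the rank of the mixed Hessian $\nabla^2_{ab}P(a_0,b_0)$, as a bilinear form on $(\nabla_aP)^\perp\times(\nabla_bP)^\perp$.

**Theorem 3.8 (Curved kinks).** *If a continuous $\Phi$ has a kink of order $s$ and curvature rank $\kappa$ at some point, then $\omega_\Phi(\epsilon)\gtrsim\tau_{\kappa+1,s}(\epsilon)$.*

Hence, if $\Phi$ is tame of order $s$ and has even one kink of order $s$ with $\kappa=d-1$, then $\omega_\Phi\asymp\tau_{d,s}$.

**Remark 3.9.** The graphons in our lower bounds are $\epsilon$-close in the $L^2$ operator norm, which dominates the cut norm. All of the rates are therefore the same for operator norm perturbations.

## 4 Cut distance analysis of MPNNs

### 4.1 Continuity of deep MPNNs

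Composing Hölder maps usually multiplies their exponents. This does not happen in MPNNs, since each layer is Lipschitz in the signal and leaves the graphon unchanged.

**Theorem 4.1 (Continuity of tame MPNNs).** *Let $\Theta$ be an MPNN whose message functions are tame of order $s$ and act on features of dimension at most $d$. Then, for all graphon-signals,*

$$|\Theta(W,f)-\Theta(V,g)|\lesssim\tau_{d,s}\Big(\delta_\square\big((W,f),(V,g)\big)\Big).$$

*If instead all message functions are as in Theorem 3.6, then $\Theta$ is Lipschitz in $\delta_\square$, for any feature dimensions.*

Conversely, the lower bounds persist after pooling, and already hold on the space of scalar signals considered in [15].

**Theorem 4.2.** *For every locally Lipschitz $\Phi:\mathbb R^{2d}\to\mathbb R$ there is a two-layer MPNN $\Theta$ on scalar signals such that, for every $\epsilon\in(0,1]$,*

$$\sup_{\delta_\square((W,f),(V,g))\le\epsilon}|\Theta(W,f)-\Theta(V,g)|\ge\frac{\omega_\Phi(\epsilon)}{16(d+2)^2}.$$

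*Its second message function is $\Phi$, applied to $d$ of the hidden features, and its other functions are piecewise linear. The inequality still holds if the supremum is restricted to finite simple graphs with signals.*

### 4.2 Exact moduli of standard layers

Recall that $\mathrm{ELU}(t)$ equals $t$ for $t>0$ and $e^t-1$ otherwise.

**Corollary 4.3.**

1. *The radial cutoff $(1-|a-b|)_+$ has modulus $\asymp\tau_{d,1}$, and $\big((1-|a-b|^2)_+\big)^s$ has modulus $\asymp\tau_{d,s}$. Hence, Theorems 3.5 and 4.1 are sharp for all $d$ and $s$.*
2. *For $d\ge2$, the attention score $\langle a,b\rangle_+$ has modulus $\asymp\tau_{d-1,1}$.*
3. *Every ELU MLP has modulus $\lesssim\tau_{d,2}$. Some ELU MLP with two hidden layers and $d+1$ hidden neurons has modulus $\asymp\tau_{d,2}$.*

**Table 1.** Cut moduli of message functions on $d$-dimensional features.

| Message function | Lipschitz | $\epsilon\log(1/\epsilon)$ | Larger $d$ |
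|---|---|---|---|
| Sum of simple tensors [15, 22] | all $d$ | – | – |
| ReLU MLP or smooth MLP | all $d$ | – | – |
| ELU MLP, worst case | $d\le4$ | $d=5$ | $\epsilon^{6/(d+1)}$ |
| ReLU attention score | $d\le3$ | $d=4$ | $\epsilon^{4/d}$ |
| Radial cutoff | $d\le2$ | $d=3$ | $\epsilon^{4/(d+1)}$ |
| **Tame Lipschitz, worst case** | $d\le2$ | $d=3$ | $\epsilon^{4/(d+1)}$ |

**Remark 4.4.** The proof of Theorem 3.5 allows the receiver variable to have any dimension. By Lemma A.1, this has two consequences. First, only the dimension through which the message reads the transmitter matters. Second, weights can be treated as part of the receiver variable. The constant is therefore uniform over bounded weights, for any architecture that is tame of order $s$ jointly in its weights and inputs.

## 5 Discussion

We determined the worst-case modulus of continuity in cut distance of MPNNs with tame messages, for every dimension and order of smoothness. The Lipschitz theorem of [15] extends to all ReLU MLP messages, but fails for other standard layers. Smoothness alone does not predict the outcome: ELU is smoother than ReLU, yet it is nonlinear away from its kink, and so it bends the kinks of the next layer.

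Our analysis has two main limitations. Like other cut distance results, it is informative only for dense graphs. Moreover, the constants depend on the formula of the message function, and we do not estimate them. They cannot be bounded by Lipschitz constants and sup norms alone, since the extremal functions in Proposition 3.2 are piecewise linear. It also remains open to find the exact modulus of every individual tame function, for example when several kinks of low curvature rank meet.

## A Basic properties of the cut modulus

In this appendix we pass from graphons to kernels on the feature space, and prove Proposition 3.2.

### A.1 Admissible kernels

Let $\mu,\nu$ be probability measures on $Q_{d'}$ and $Q_d$. For a real kernel $U$, write $\langle U,\Phi\rangle=\iint U\Phi\,d\mu\,d\nu$, and let $\|U\|_{\rm op}$ be the norm of its integral operator $L^2(\nu)\to L^2(\mu)$. Call $U$ *$\epsilon$-admissible* if $|U|\le1$ and $\|U\|_{\rm op}\le\epsilon$. For any bounded $\Phi$, define

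$$\omega^*_\Phi(\epsilon)=\sup\big\{|\langle U,\Phi\rangle|:\ \mu,\nu\text{ finitely supported},\ U\text{ is }\epsilon\text{-admissible}\big\}.$$

This is a seminorm in $\Phi$, and is nondecreasing in $\epsilon$.

**Lemma A.1.**

1. *If $\Phi'(a,b)=h(a)k(b)\Phi(u(a),v(b))$, where $|h|,|k|\le1$ and $u,v$ are arbitrary maps into the cubes, then $\omega^*_{\Phi'}\le\omega^*_\Phi$.*
2. *If $\Phi$ is continuous, then allowing all Borel probability measures does not change $\omega^*_\Phi$.*

*Proof.* For part 1, multiply $U$ by $h(a)k(b)$, push the measures forward by $u$ and $v$, and average the kernel over products of fibers. Multiplication by $h$ or $k$, and conditional expectation, are contractions on both $L^2$ and $L^\infty$. The new kernel is thus admissible, and its pairing with $\Phi$ is $\langle U,\Phi'\rangle$.

For part 2, apply the same averaging with $u,v$ rounding to a finite grid. By uniform continuity, the change in the pairing tends to zero with the mesh. ∎

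We use Grothendieck's theorem in its factorization form [20]. If a real matrix $X$ satisfies $|u^\top Xv|\le\theta\|u\|_\infty\|v\|_\infty$ for all $u,v$, then there are probability vectors $\mu_1,\nu_1$ such that $|u^\top Xv|\le2\theta\|u\|_{L^2(\mu_1)}\|v\|_{L^2(\nu_1)}$ for all $u,v$.

**Lemma A.2.** *For continuous $\Phi$ on $Q_d\times Q_d$, we have $\frac14\omega^*_\Phi\le\omega_\Phi\le16\,\omega^*_\Phi$.*

*Proof.* Let $U$ be $\epsilon$-admissible for finitely supported $\mu,\nu$. Split $[0,1]$ into halves $A,B$, and let $f$ have normalized distribution $\mu$ on $A$ and $\nu$ on $B$. Set $\bar U(x,y)=\bar U(y,x)=U(f(x),f(y))$ for $(x,y)\in A\times B$, and $\bar U=0$ elsewhere. The graphons $W=(1+\bar U)/2$ and $V=(1-\bar U)/2$ satisfy

$$\|W-V\|_\square\le\|\bar U\|_{\rm op}=\tfrac12\|U\|_{\rm op}\le\epsilon.$$

The integral over $A$ of the difference of their aggregations is $\frac14\langle U,\Phi\rangle$. This proves the first inequality.

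For the second, let $\|W-V\|_\square\le\epsilon$. By uniform continuity we may assume that $f$ has finite range. Let $\mu_0$ be its distribution, and let $\sigma$ be the sign of $\mathrm{Agg}(W,\Phi_f)-\mathrm{Agg}(V,\Phi_f)$. The $L^1$ norm of this difference is $\sum_{a,b}X(a,b)\Phi(a,b)$, where

$$X(a,b)=\int_{f^{-1}(a)}\int_{f^{-1}(b)}\sigma(x)\,(W-V)(x,y)\,dy\,dx.$$

We have $|X(a,b)|\le\mu_0(a)\mu_0(b)$. Splitting test functions into positive and negative parts gives $|u^\top Xv|\le4\epsilon\|u\|_\infty\|v\|_\infty$.

Take $\mu_1,\nu_1$ from Grothendieck's theorem, and put $\mu=(\mu_0+\mu_1)/2$ and $\nu=(\mu_0+\nu_1)/2$. Then

$$|X(a,b)|\le4\mu(a)\nu(b),\qquad|u^\top Xv|\le16\epsilon\|u\|_{L^2(\mu)}\|v\|_{L^2(\nu)}.$$

So $U(a,b)=X(a,b)/(16\mu(a)\nu(b))$ is $\epsilon$-admissible, and $\sum X\Phi=16\langle U,\Phi\rangle$. ∎

### A.2 Bounds from low rank approximation

**Lemma A.3.** *Let $U$ be $\epsilon$-admissible. Let $\Psi_j$ have rank at most $n_j$, where $n_0\le\dots\le n_J$, and set $\Psi_{-1}=0$. Then, with norms taken with respect to $\mu\times\nu$,*

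$$|\langle U,\Phi\rangle|\le\|\Phi-\Psi_J\|_1+\epsilon\sum_{j=0}^J\sqrt{2n_j}\,\|\Psi_j-\Psi_{j-1}\|_2.$$

*Proof.* If $\Psi$ has rank at most $n$, its singular value decomposition gives $|\langle U,\Psi\rangle|\le\epsilon\sum_k\sigma_k(\Psi)\le\epsilon\sqrt n\|\Psi\|_2$. Apply this to each $\Psi_j-\Psi_{j-1}$, and use $|U|\le1$ for $\Phi-\Psi_J$. ∎

*Proof of Proposition 3.2.* Let $z_j(b)$ be a nearest point to $b$ in a grid of spacing $2^{-j}$ in $Q_d$. The function $\Psi_j(a,b)=\Phi(a,z_j(b))$ has rank $O(2^{jd})$ and uniform error $O(2^{-j})$, with constants depending only on $d$ and $r$. Lemma A.3 gives $\omega^*_\Phi(\epsilon)=O(2^{-J}+\epsilon2^{J(d/2-1)})$. Choose $2^{-J}\asymp\epsilon^{2/d}$.

For the lower bound, let $n=2^{jd}$. Take $z_1,\dots,z_n\in Q_d$ at pairwise $\ell^\infty$ distance at least $2^{1-j}$, and an $n\times n$ Hadamard matrix $(h_{kl})$. Define

$$\Phi(a,b)=\sum_{k,l}h_{kl}\big(2^{-j}-\|(a,b)-(z_k,z_l)\|_\infty\big)_+.$$

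The supports of the summands have disjoint interiors, so $\Phi$ is $1$-Lipschitz and $|\Phi|\le1$. For the uniform measures on $\{z_k\}$, the kernel $U(z_k,z_l)=h_{kl}$ is $2^{-jd/2}$-admissible, and $\langle U,\Phi\rangle=2^{-j}$. Take the least $j\ge0$ with $2^{-jd/2}\le\epsilon$, and apply Lemma A.2. ∎

## B The regularity lemma for tame functions

In this appendix we prove Theorem 3.3, Corollary 3.4 and Theorem 3.5.

### B.1 Tools from tame geometry

Fix an o-minimal structure. Sets described by first-order formulas involving definable sets are definable. We use four further published results.

**(T1) Generic smoothness** [9, Chapter 7]. For every $s$, a definable function on an open subset of $\mathbb R^d$ is $C^s$ on a dense open subset.

**(T2) Quasi-convex decomposition with parameters** [14, 13]. For every definable family $(\Gamma_t)_t$ of subsets of $\mathbb R^n$, there are $M<\infty$ and definable families $(\Gamma^1_t)_t,\dots,(\Gamma^N_t)_t$ with the following property. For every $t$, the sets $\Gamma^i_t$ partition $\Gamma_t$, and any $x,y\in\Gamma^i_t$ are joined by a rectifiable arc in $\Gamma^i_t$ of length at most $M|x-y|$.

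**(T3) Counting cells** [3, Theorem 1.1]. For every definable family $\mathcal S$ of subsets of $\mathbb R^d$, there is $C_0$ such that the Venn diagram of any $k\ge1$ members of $\mathcal S$ has at most $C_0k^d$ nonempty cells.

**(T4) Packing lemma** [11], [17, Lemma 5.14]. Let $d>1$, and let $\mathcal F$ be a family of subsets of an $n$-point set with at most $C_0k^d$ traces on every $k$-point subset. If distinct members of $\mathcal F$ differ in at least $\delta n$ points, then $|\mathcal F|\le C(C_0,d)\,\delta^{-d}$.

**Lemma B.1.** *Let $\mathcal S$ be a definable family of subsets of $\mathbb R^d$, with $d\ge2$, and let $m_0\ge1$. Let $B\subset\mathbb R^d$ be finite, and let $\pi$ be a measure of mass at most $m_0$ on $\{S\cap B:S\in\mathcal S\}$. Define*

$$\rho(b,b')=\int|\mathbb 1_S(b)-\mathbb 1_S(b')|\,d\pi(S).$$

*For every $\delta\in(0,1]$ there is $Z\subset B$, with $|Z|\le C(\mathcal S,m_0)\,\delta^{-d}$, such that every point of $B$ is within $\rho$-distance $\delta$ of $Z$.*

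*Proof.* Let $Z$ be a maximal set with pairwise distances greater than $\delta$. We only need to bound $|Z|$. Decreasing the weights of $\pi$ slightly, we may assume they are rational while keeping these strict inequalities. Repeating sets, we may then assume that $\pi$ gives equal weights to a list $S_1,\dots,S_n$. The index sets $\{i:z\in S_i\}$, for $z\in Z$, differ pairwise in at least $\delta n/m_0$ points. By (T3), they have at most $C_0k^d$ traces on any $k$ indices. Now apply (T4). ∎

### B.2 Proof of Theorem 3.3

We approximate $\Phi(a,\cdot)$ by Taylor polynomials around a net of centers. The net is taken in a pseudometric that controls the Taylor error and has the form required in Lemma B.1.

**Step 1: a definable family.** Let $O_a$ be the set of interior points of $Q_d$ near which $\Phi(a,\cdot)$ is $C^s$. It is open, and it is dense by (T1). For $b\in O_a$, let $G_a(b)\in\mathbb R^q$ list the partial derivatives of $\Phi(a,\cdot)$ of order $s$. Since $\Phi$ has order $s$, its entries lie in a fixed interval $[-L,L]$. The sets

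$$\Gamma_{a,\lambda}=\{(b,\lambda G_a(b)):b\in O_a\},\qquad a\in Q_{d'},\ \lambda>0,$$

form a definable family. Apply (T2), and let $S^i_{a,\lambda}$ be the projection of $\Gamma^i_{a,\lambda}$ to the variable $b$. For every $(a,\lambda)$, the sets $S^1_{a,\lambda},\dots,S^N_{a,\lambda}$ partition $O_a$.

Let $\mathcal S$ consist of all sets of the forms

$$\{b:b_l>t\},\qquad\{b\in O_a:G_a(b)_l>t\},\qquad S^i_{a,\lambda}.$$

This is a definable family. It depends only on $\Phi$ and $s$, as do $L$, $M$ and $N$.

**Step 2: the Taylor error.** Fix $\delta$, and set $\lambda_k=2^k\delta$. For $b,b'\in O_a$, define

$$\rho_a(b,b')=\|b-b'\|_{\ell^1}+\|G_a(b)-G_a(b')\|_{\ell^1}+\sum_{k=0}^\infty2^{-k}\sum_{i=1}^N\big|\mathbb 1_{S^i_{a,\lambda_k}}(b)-\mathbb 1_{S^i_{a,\lambda_k}}(b')\big|.$$

Let $\mathcal T_{a,b'}$ be the Taylor polynomial of degree $s$ of $\Phi(a,\cdot)$ at $b'$. We claim that

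$$|b-b'|\le\delta\quad\Longrightarrow\quad|\Phi(a,b)-\mathcal T_{a,b'}(b)|\lesssim\delta^s\min\{1,\rho_a(b,b')\}.\tag{2}$$

The bound $O(\delta^s)$ always holds. Indeed, the Taylor polynomial of degree $s-1$ has error $O(\delta^s)$ on the convex set $Q_d$, and the terms of degree $s$ have bounded coefficients. The case $b=b'$ is trivial, so it remains to treat $0<\rho_a(b,b')<1$.

Choose $k\ge0$ with $2^{-k-1}\le\rho_a(b,b')<2^{-k}$. The points $b,b'$ lie in the same set $S^i_{a,\lambda_k}$, since otherwise the $k$th term of the series would exceed $2^{-k}$. Their lifts to $\Gamma^i_{a,\lambda_k}$ are at distance at most $\delta+\lambda_k2^{-k}=2\delta$. By (T2), the lifts are joined in $\Gamma^i_{a,\lambda_k}$ by an arc of length at most $2M\delta$.

The projection $\gamma$ of this arc joins $b'$ to $b$ inside $O_a$, and has length at most $2M\delta$. Looking at the second component of the arc, we also get

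$$|G_a(z)-G_a(b')|\le\frac{2M\delta}{\lambda_k}=2M2^{-k}\qquad\text{for all }z\in\gamma.$$

The remainder $R=\Phi(a,\cdot)-\mathcal T_{a,b'}$ is $C^s$ on $O_a$. Its derivatives of order $s$ are the entries of $G_a-G_a(b')$, and its derivatives of lower order vanish at $b'$. Integrating $s$ times along $\gamma$ gives $|R(b)|\lesssim\delta^s2^{-k}\le2\delta^s\rho_a(b,b')$. This proves (2).

**Step 3: the net.** Let $A=\operatorname{supp}\mu$ and $B=\operatorname{supp}\nu$. The set $\bigcap_{a\in A}O_a$ is open and dense. We can therefore move the points of $B$ into it, keeping them distinct and changing each value $\Phi(a,b)$ by at most $\delta^{s+1}$. Hence, we may assume that $B\subset O_a$ for all $a\in A$.

Set $\rho=\sum_{a\in A}\mu(a)\rho_a$. For $u,v\in[-c,c]$, we have $|u-v|=\int_{-c}^c|\mathbb 1_{u>t}-\mathbb 1_{v>t}|\,dt$. So $\rho$ has the form in Lemma B.1, with the family $\mathcal S$ and

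$$m_0=2rd+2Lq+2N.$$

Neither $\mathcal S$ nor $m_0$ depends on $\mu$, $\nu$ or $\delta$. We obtain $Z\subset B$ with $|Z|\lesssim\delta^{-d}$, and a map $z:B\to Z$ with $\rho(b,z(b))\le\delta$. In particular, $|b-z(b)|\le\delta$.

**Step 4: the approximation.** Define $\Psi(a,b)=\mathcal T_{a,z(b)}(b)$. For every $a$, the function $\Psi(a,\cdot)$ is a polynomial of degree at most $s$ on each fiber of $z$. Therefore,

$$\operatorname{rank}\Psi\le\binom{d+s}{s}|Z|\lesssim\delta^{-d}.$$

By (2), $|\Phi-\Psi|\lesssim\delta^s$ on $A\times B$, and

$$\|\Phi-\Psi\|_1\lesssim\delta^s\sum_{b\in B}\nu(b)\sum_{a\in A}\mu(a)\,\rho_a(b,z(b))\le\delta^{s+1}.\qquad∎$$

### B.3 Consequences

The two error bounds in Theorem 3.3 imply

$$\|\Phi-\Psi\|_2\le\big(\|\Phi-\Psi\|_\infty\|\Phi-\Psi\|_1\big)^{1/2}\lesssim\delta^{s+1/2}.\tag{3}$$

*Proof of Corollary 3.4.* Suppose first that $\mu,\nu$ are finitely supported. For $n\ge C$, take $\delta=(C/n)^{1/d}$, so that $\Psi$ has rank at most $n$. By the Eckart–Young theorem and (3),

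$$n\sigma_{2n}^2\le\sum_{k>n}\sigma_k^2\le\|\Phi-\Psi\|_2^2\lesssim n^{-(2s+1)/d}.$$

Small indices are covered by $\sigma_1\le\|\Phi\|_\infty$. For general measures, round both variables to a finite grid. The rounded kernels converge uniformly as the mesh tends to zero, so their singular values converge. ∎

*Proof of Theorem 3.5.* We prove that $\omega^*_\Phi\lesssim\tau_{d,s}$ for every tame $\Phi$ of order $s$ on $Q_{d'}\times Q_d$. The theorem then follows from Lemma A.2. If $d=1$, add a dummy coordinate, noting that $\tau_{1,s}=\tau_{2,s}$.

Given $\mu,\nu$, let $\Psi_j$ be the approximation of Theorem 3.3 with $\delta=2^{-j}$. By (3) and the boundedness of $\Phi$, we have $\|\Psi_j-\Psi_{j-1}\|_2\lesssim2^{-j(s+1/2)}$ for all $j\ge0$. Lemma A.3 gives

$$\omega^*_\Phi(\epsilon)\lesssim2^{-J(s+1)}+\epsilon\sum_{j=0}^J2^{j(d-2s-1)/2}.$$

Choose $J=\lceil\frac2{d+1}\log_2(1/\epsilon)\rceil$. The first term is at most $\epsilon^{(2s+2)/(d+1)}\le\tau_{d,s}(\epsilon)$. The sum is bounded if $d<2s+1$, equals $J+1$ if $d=2s+1$, and is $O(\epsilon^{-(d-2s-1)/(d+1)})$ if $d>2s+1$. In each case the second term is $O(\tau_{d,s}(\epsilon))$. ∎

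## C Flat and curved kinks

In this appendix we prove Theorems 3.6 and 3.8, and Corollary 4.3.

### C.1 Flat kinks

*Proof of Theorem 3.6.* Take $\chi\in C_c^\infty(\mathbb R^{2d})$ equal to $1$ on $Q_d\times Q_d$, and let $F=\chi\Phi$. As $\Phi$ is continuous and piecewise smooth, $F$ is Lipschitz. Each weak derivative $\partial_lF$ is a finite sum of terms $\mathbb 1_\Pi\,g$, where $g\in C_c^\infty$ and $\Pi$ is an intersection of finitely many half-spaces.

Multiplication by the indicator of a half-space acts on Fourier transforms as a linear combination of the identity and a modulated directional Hilbert transform. By M. Riesz's theorem, this action is bounded on $L^p$ for $1<p<\infty$. Hence, $|\xi|\widehat F(\xi)\in L^p$ for all such $p$.

Choose $p$ with conjugate exponent $p'>2d$. Then $|\xi|^{-1}\in L^{p'}(\{|\xi|>1\})$. Since $\widehat F$ is also bounded, Hölder's inequality gives $\widehat F\in L^1$. Thus, on $Q_d\times Q_d$,

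$$\Phi(a,b)=\iint\widehat F(\xi_1,\xi_2)\,e^{2\pi i\langle\xi_1,a\rangle}e^{2\pi i\langle\xi_2,b\rangle}\,d\xi_1\,d\xi_2.$$

Each exponential has $L^2$ norm $1$ under any probability measure. So $|\langle U,\Phi\rangle|\le\epsilon\|\widehat F\|_1$ for every $\epsilon$-admissible $U$, and Lemma A.2 completes the proof. ∎

### C.2 Curved kinks

We use Hörmander's $L^2$ theorem for Fourier integral operators [12, Section 4.3], in the following special case. See also [24, Chapter XI, Section 3].

**Theorem C.1 (Hörmander).** *Let $X,Y\subset\mathbb R^D$ be open balls, and let $\chi\in C_c^\infty(X\times Y)$. Let $P\in C^\infty(X\times Y)$ be real, and suppose that*

$$\det\begin{pmatrix}0&(\nabla_bP)^\top\\ \nabla_aP&\nabla^2_{ab}P\end{pmatrix}\ne0\tag{4}$$

*on $\{P=0\}$. Then there are $C,n$ such that, for every $m\in C_c^\infty(\mathbb R)$, the operator $L^2(Y)\to L^2(X)$ with kernel $\chi(a,b)\int e^{i\theta P(a,b)}m(\theta)\,d\theta$ has norm at most*

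$$C\max_{k\le n}\ \sup_\theta\ (1+|\theta|)^{k-\frac{D-1}2}\,|m^{(k)}(\theta)|.$$

In the terminology of [12], condition (4) says that the phase $\theta P$ defines a local canonical graph, and symbols of order $(D-1)/2$ give operators of order zero. The bound by finitely many symbol seminorms follows from the closed graph theorem.

*Proof of Theorem 3.8.* Put $D=\kappa+1$. By Lemma A.2, it suffices to bound $\omega^*_\Phi$ from below. Point masses give $\omega^*_\Phi(\epsilon)\ge\epsilon\|\Phi\|_\infty$, and $\Phi\not\equiv0$. This settles the case $D<2s+1$, so assume $D\ge2s+1$.

**The measures.** Choose $\kappa$-dimensional subspaces $E\subset(\nabla_aP)^\perp$ and $E'\subset(\nabla_bP)^\perp$ on which $\nabla^2_{ab}P(a_0,b_0)$ is a nondegenerate pairing. Restrict $a$ to the affine space $a_0+E+\mathbb R\nabla_aP$, and $b$ to $b_0+E'+\mathbb R\nabla_bP$, where the gradients are evaluated at $(a_0,b_0)$. Both spaces have dimension $D$. In orthonormal coordinates on them, the determinant (4) at $(a_0,b_0)$ equals

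$$\pm|\nabla_aP|\,|\nabla_bP|\,\det\big(\nabla^2_{ab}P|_{E\times E'}\big)\ne0.$$

Take balls $X,Y$ around $a_0,b_0$ in these spaces, so small that on $X\times Y$ the representation in Definition 3.7 holds, (4) holds, and $H$ has constant sign. Let $\mu,\nu$ be their normalized Lebesgue measures, which Lemma A.1 allows. Fix $\chi\in C_c^\infty(X\times Y)$ with $\chi\ge0$ and $\chi(a_0,b_0)>0$.

**One scale.** Let $\zeta$ be a real Schwartz function with $\zeta(0)=1$ and frequencies supported in $\{1<|\theta|<2\}$, and let $\psi=\zeta^{(s+1)}$. Then $\psi(t)=\int e^{i\theta t}\beta(\theta)\,d\theta$ for some $\beta\in C_c^\infty(\{1<|\theta|<2\})$. Integration by parts gives

$$\int_0^\infty t^s\psi(t)\,dt=(-1)^{s+1}s!\ne0.$$

Since $P$ is a submersion, the push-forwards under $P$ of $\chi F\,d\mu\,d\nu$ and $\chi H\,d\mu\,d\nu$ have densities $F_1,H_1\in C_c^\infty(\mathbb R)$. Moreover, $H_1(0)\ne0$, because $\chi H$ has constant sign and is nonzero at $(a_0,b_0)$. For $\lambda\ge1$,

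$$\langle\chi\,\psi(\lambda P),\Phi\rangle=\int\psi(\lambda t)F_1(t)\,dt+\lambda^{-s-1}\int_0^\infty t^s\psi(t)H_1(t/\lambda)\,dt.$$

The first integral decays faster than any power of $\lambda$, as it involves only frequencies of $F_1$ of size at least $\lambda$. Hence, for a constant $c\ne0$,

$$\langle\chi\,\psi(\lambda P),\Phi\rangle=\lambda^{-s-1}\big(c+O(\lambda^{-1})\big).\tag{5}$$

**Summing the scales.** Let $\alpha=(D+1)/2$ and

$$U_J=\chi\sum_{j=0}^J2^{j\alpha}\,\psi(2^jP).$$

This is the kernel of Theorem C.1 with $m(\theta)=\sum_{j\le J}2^{j(D-1)/2}\beta(2^{-j}\theta)$. The summands have disjoint supports, so the seminorms in that theorem are bounded uniformly in $J$. Thus, there is $C_1$ such that $\|U_J\|_{\rm op}\le C_1$ and $|U_J|\le C_12^{J\alpha}$ for all $J$.

With $\epsilon_J=2^{-J\alpha}$, the kernel $\epsilon_JU_J/C_1$ is $\epsilon_J$-admissible. By (5),

$$\omega^*_\Phi(\epsilon_J)\ge\frac{\epsilon_J}{C_1}\Big|\sum_{j=0}^J2^{j(D-2s-1)/2}\big(c+O(2^{-j})\big)\Big|.$$

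For large $J$, the right-hand side is $\gtrsim J\epsilon_J$ if $D=2s+1$, and $\gtrsim2^{-J(s+1)}=\epsilon_J^{(2s+2)/(D+1)}$ if $D>2s+1$. Since $\epsilon_{J+1}/\epsilon_J$ is constant and $\omega^*_\Phi$ is nondecreasing, the bound extends to all $\epsilon\in(0,1]$. ∎

### C.3 Examples

*Proof of Corollary 4.3.*

1. The two functions are tame of orders $1$ and $s$, so Theorem 3.5 gives the upper bounds. Let $P=1-|a-b|^2$ and $a_0=-b_0=e_1/2$. Both gradients are nonzero multiples of $e_1$, and $\nabla^2_{ab}P=2I$, so $\kappa=d-1$. Theorem 3.8 applies to $(P_+)^s$, and to $(1-|a-b|)_+=P_+/(1+|a-b|)$. Sharpness for networks follows from Theorem 4.2.

2. Let $P=\langle a,b\rangle$, $a_0=e_1/2$ and $b_0=e_2/2$. The inner product has rank $d-2$ on $e_2^\perp\times e_1^\perp$, which gives the lower bound.

   For the upper bound, write each $b\in Q_d$ as $k(b)v(b)$, where $0\le k(b)\le1$ and $v(b)$ lies on the boundary of $Q_d$. Assign $b$ to one facet containing $v(b)$. By homogeneity, $\langle a,b\rangle_+$ is then a sum of $2d$ functions of the form in Lemma A.1. Each is built from the restriction of $\langle a,b\rangle_+$ to a facet in the variable $b$, which is a tame Lipschitz function on $Q_d\times Q_{d-1}$. The bound proved in Appendix B.3 gives $\omega^*_\Phi\lesssim\tau_{d-1,1}$.

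3. ELU MLPs are tame of order $2$, which gives the upper bound. For the lower bound, take

   $$\Phi=\mathrm{ELU}(P),\qquad P(a,b)=\sum_{l=1}^d\mathrm{ELU}(a_l+b_l-1)-d(e^{-1}-1).$$

   The function $P$ is smooth near $(0,0)$. At this point, $P=0$, $\nabla_aP=\nabla_bP=e^{-1}(1,\dots,1)$, and $\nabla^2_{ab}P=e^{-1}I$. Hence, $\kappa=d-1$. Finally, $\mathrm{ELU}(t)=e^t-1+h(t)(t_+)^2$, where $h(t)=(1+t-e^t)/t^2$ is smooth and $h(0)=-1/2$. So $\Phi$ has a kink of order $2$, and Theorem 3.8 applies. ∎

## D Continuity of MPNNs

In this appendix we prove Theorems 4.1 and 4.2.

*Proof of Theorem 4.1.* Let $f^t,g^t$ be the hidden signals for the inputs $(W,f)$ and $(V,g)$, and let $e_t=\|f^t-g^t\|_1$. Let $L$ bound the Lipschitz constants of all message and update functions on the bounded sets where they are evaluated. Changing first the signal and then the graphon gives

$$\big\|\mathrm{Agg}(W,\Phi^t_{f^{t-1}})-\mathrm{Agg}(V,\Phi^t_{g^{t-1}})\big\|_1\le2Le_{t-1}+\omega_{\Phi^t}(\|W-V\|_\square).$$

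Therefore, $e_t\le L(1+2L)e_{t-1}+L\,\omega_{\Phi^t}(\|W-V\|_\square)$, and by induction

$$|\Theta(W,f)-\Theta(V,g)|\le e_T\lesssim\|f-g\|_1+\sum_{t=1}^T\omega_{\Phi^t}(\|W-V\|_\square).\tag{6}$$

By Theorem 3.5, the right-hand side is $\lesssim\tau_{d,s}(\|f-g\|_1+\|W-V\|_\square)$. Replace $(V,g)$ by $(V^\phi,g^\phi)$, which leaves $\Theta(V,g)$ unchanged, and take the infimum over $\phi$. The second statement follows in the same way from Theorem 3.6. ∎

*Proof of Theorem 4.2.* The first layer will read $d$ features off the edges to $d$ blocks of nodes. Put $\ell=1/(d+2)$. Fix distinct $t_1,\dots,t_{d+2}\in[-r,r]$, and piecewise linear functions $h_i$ with $h_i(t_i)=1$ and $h_i(t_j)=0$ for $j\ne i$.

**The network.** The first message function is $(a,b)\mapsto(h_1(b),\dots,h_d(b))$. Given a node value $a$ and an aggregate $z\in\mathbb R^d$, the first update returns the $d$ features $2rz_i/\ell-r$, clipped to $[-r,r]$, together with a marker $u=h_{d+1}(a)$. The second message function is $\Phi$, applied to the $d$ features. The second update sends the marker $u$ and the aggregate $z\in\mathbb R$ to $\max\{-Ru,\min\{Ru,z\}\}$, where $R=\max_{Q_d\times Q_d}|\Phi|$.

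**The inputs.** Let $U$ be $\epsilon$-admissible for finitely supported $\mu,\nu$. Split $[0,1]$ into intervals $I_1,\dots,I_{d+2}$ of length $\ell$, and let $f=t_i$ on $I_i$. Write $A=I_{d+1}$ and $B=I_{d+2}$. Choose $p:A\cup B\to Q_d$ with normalized distribution $\mu$ on $A$ and $\nu$ on $B$. Define symmetric graphons by

$$W(x,y)=V(x,y)=\frac{p_i(x)+r}{2r}\qquad(x\in A\cup B,\ y\in I_i,\ i\le d),$$

$$W(x,y)=\frac{1+U(p(x),p(y))}2,\quad V(x,y)=\frac{1-U(p(x),p(y))}2\qquad(x\in A,\ y\in B),$$

and set both to zero on the remaining blocks. Then $\|W-V\|_\square\le\|W-V\|_{\rm op}\le\ell\epsilon$.

**The outputs.** Nodes of $A\cup B$ send zero messages in the first layer. The first hidden signal is thus the same for $W$ and $V$. Its $d$ features equal $p$ on $A\cup B$, and its marker equals $\mathbb 1_A$. The second update returns the aggregate on $A$ and zero elsewhere. Hence,

$$\Theta(W,f)-\Theta(V,f)=\ell^2\langle U,\Phi\rangle.$$

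Taking the supremum over $\mu,\nu,U$ and applying Lemma A.2 proves the inequality.

Lastly, $\Theta$ is continuous in $\delta_\square$, by (6) and Proposition 3.2, with dummy coordinates added where needed. Simple graphs with signals are dense in cut distance, by the sampling lemma of [15]. Since $\ell\epsilon<\epsilon$, the two inputs can be approximated arbitrarily well by simple graphs with signals that remain within distance $\epsilon$ of each other. ∎
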